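\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[utf8]{inputenc}

\DeclareMathOperator{\ex}{ex}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Rlin}{R^*_{\rm lin}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{A Collusion Threshold for One-Round Robust Private Information Retrieval from Maximally Recoverable Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study private information retrieval (PIR) from a database stored with a linear maximally recoverable locally repairable code (MR-LRC). Any $t$ individual nodes may collude, and each local group may contain $\delta-1$ unresponsive nodes that the user does not know in advance. Schemes have one round and zero error, each node answers from its own data, and the number of files is unbounded. The code has length $n$, dimension $\Omega(n)$, fixed locality $r\geq 2$, fixed local distance $\delta\geq 2$ and $h$ global parities.

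A positive rate is possible exactly when $h\geq t$, but we show that efficient retrieval needs about $rt$ global parities, as if each colluding node were a whole local group. Let $h\leq(1-\varepsilon)rt$ for a fixed $\varepsilon>0$. Then, for every such code, linear schemes have rate at most $n(t/n)^{\Omega(t)}$ if $t$ is at most a small constant times $n$, and arbitrary schemes have rate at most $n^{1-\Omega(\min\{t,\log n\})}$ if $t$ is at most a small power of $n$. When $h=t$, the first bound holds for arbitrary schemes too. On the other hand, every such code admits rate $1/(rn)$ once $h\geq rt$, and codes based on linearized Reed--Solomon codes admit constant rate once $h-rt=\Omega(n)$. The loss is due to maximal recoverability: for $h=\sum_{u=1}^r\lfloor t/u\rfloor$, there are weaker LRCs with the same parameters that admit rate $\Omega(n^{-r-2})$.
\end{abstract}

\section{Introduction} \label{sec intro}

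In private information retrieval (PIR) \cite{chor}, a user downloads one of $m$ files from a set of storage nodes, and no $t$ colluding nodes may learn anything about which file it is. Efficiency is measured by the \textit{rate}, the ratio of the file size to the total length of the responses. Storage systems use erasure codes because nodes fail, so a PIR scheme should also be \textit{robust} \cite{beimel-stahl}: it should succeed when some nodes, unknown at the time of the query, do not respond.

For Reed--Solomon storage, privacy and robustness combine well. With length $n$, dimension $k$ and $e$ unresponsive nodes, the scheme of Tajeddine et al.\ \cite{tajeddine-robust}, which extends \cite{hollanti}, obtains
\begin{equation} \label{eq RS}
n-k-e-t+1
\end{equation}
file symbols for each symbol requested from every node. Thus a colluding node uses up one parity, just as a failed node does. Robust schemes for general MDS codes appear in \cite{tajeddine-rouayheb, zhang-ge}. Converse bounds were proved for replicated storage in \cite{sun-jafar}, and for classes of linear schemes on MDS storage in \cite{holzbaur, sun-zhang}.

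Large systems often prefer locally repairable codes (LRCs) \cite{gopalan, kamath}. Their nodes form $g$ local groups of size $r+\delta-1$, and each group repairs $\delta-1$ erasures by itself. There are $h=gr-k$ further, global, parities. A maximally recoverable LRC (MR-LRC) \cite{blaum, gopalan-MR} corrects $\delta-1$ erasures in every group together with any $h$ others. PIR from LRCs without collusion was treated in \cite{kumar}.

Our starting point is the work of Mart{\'i}nez-Pe\~{n}as \cite{source}, which gives a scheme with collusion for the MR-LRCs of \cite{universal-lrc}, built from linearized Reed--Solomon (LRS) codes \cite{linearizedRS}. There a server is a whole local group, and protection against $t$ servers is obtained under the condition
\begin{equation} \label{eq source}
h\geq rt .
\end{equation}
The choice of local groups as the colluding units is justified in \cite{source} on practical grounds, and it looks expensive. If only $t$ individual nodes collude, then (\ref{eq RS}) suggests that $t$ global parities should be enough. They are indeed enough for a positive rate.

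We show that they are not enough for a useful rate. Condition (\ref{eq source}) turns out to be essentially necessary even against individual nodes, for every linear MR-LRC, as soon as a one-round scheme has to survive locally repairable failures. To state this, fix $r,\delta\geq 2$ and $\varepsilon>0$, let $k=\Omega(n)$, and let the number of files be unbounded. Suppose that the scheme must tolerate $\delta-1$ failures in each group and $e\geq 0$ more anywhere, and that $h-e\leq(1-\varepsilon)rt$. If $t$ is at most a small constant times $n$, then linear schemes have rate
\begin{equation} \label{eq intro lin}
R\leq n\,(t/n)^{\Omega(t)} .
\end{equation}
If $t$ is at most a small power of $n$, then arbitrary schemes have rate
\begin{equation} \label{eq intro all}
R\leq n^{1-\Omega(\min\{t,\log n\})} .
\end{equation}
When $h-e=t$, which is the most robustness that any positive rate allows, (\ref{eq intro lin}) holds for arbitrary schemes. No assumption is made on the field, the file size or the upload.

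The bounds are close to what can be achieved. For $h-e\geq t$, the rate $1/(n\binom{n}{t})$ is attainable, so $t\log(n/t)$ is the right order of the exponent in (\ref{eq intro lin}). For $h-e\geq rt$, the rate $\Omega(1/n)$ is attainable for LRS-based codes, and for every MR-LRC if $e=0$. LRS-based codes reach constant rate when $h-e-rt=\Omega(n)$.

One consequence is that the best codes for erasure correction can be very poor for retrieval. For $e=0$ and $h=\sum_{u=1}^r\lfloor t/u\rfloor$, we give an LRC that admits a linear scheme of inverse polynomial rate, whereas all MR-LRCs with the same parameters obey (\ref{eq intro lin}) and (\ref{eq intro all}) in the stated ranges of $t$.

The converses run a single set of queries on many correlated databases, one for each failure pattern, so that a few responses must account for a large amount of retrieved information. To build the databases, we show that an erasure decoder of an MR-LRC has high degree as a polynomial in the local failure pattern. The passage from degree to rank is borrowed from Sherstov's pattern matrices \cite{sherstov} and from their combination with Razborov's rank method \cite{razborov} in lower bounds for monotone span programs \cite{rprc, pitassi-robere}. Lemma \ref{lemma degree} plays the part of the algebraic gap in those works, and its duality step follows \cite{pitassi-robere}. Exchanging the file index by privacy is the usual step of PIR converses such as \cite{sun-jafar}.

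Section \ref{sec model} sets up the model, and Section \ref{sec tools} proves the entropy inequality and the degree lemma. Section \ref{sec main} contains the bounds and the schemes, which are collected in Theorem \ref{th summary}. Section \ref{sec further} treats LRCs that are not maximally recoverable and lists what remains open.

\section{Robust Private Information Retrieval from MR-LRC databases} \label{sec model}

Throughout, $\F$ is a finite field, $[n]=\{1,\ldots,n\}$, and entropies are in base $|\F|$. All codes are $\F$-linear, and a \textit{node} is a coordinate.

\begin{definition}[\textbf{MR-LRCs \cite{blaum, gopalan-MR}}] \label{def MR}
Let $[n]$ be partitioned into \textit{local groups} $\Gamma_1,\ldots,\Gamma_g$ of size $r+\delta-1$. A $k$-dimensional code $\mathcal{C}\subseteq\F^n$ is an \textit{LRC} if its restriction to each group has minimum distance at least $\delta$. It is an \textit{MR-LRC} if, in addition, deleting any $\delta-1$ nodes from each group leaves an MDS code.
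\end{definition}

We always assume that $r,\delta\geq 2$ and $k\geq r$, and we write
$$ N=gr,\qquad h=N-k,\qquad \kappa=\lfloor k/r\rfloor=g-\lceil h/r\rceil . $$
Unless we say otherwise, $\mathcal{C}$ is an MR-LRC. Its restriction $\mathcal{L}_i$ to $\Gamma_i$ is then an MDS code of dimension $r$. We regard $\mathcal{L}_i$ as a subspace of $\F^n$ and set $\mathcal{L}=\bigoplus_i\mathcal{L}_i$, so that $\mathcal{C}$ has codimension $h$ in $\mathcal{L}$. For $E\subseteq[n]$, let $\mathcal{L}(E)$ be the space of words of $\mathcal{L}$ supported in $E$. Its dimension is the \textit{excess}
$$ \ex(E)=\sum_{i=1}^g\max\{0,\,|E\cap\Gamma_i|-\delta+1\}. $$

\begin{lemma} \label{lemma excess}
If $\ex(E)\leq h$, then $\mathcal{C}\cap\mathcal{L}(E)=0$. If $\ex(E)\geq h$, then $\mathcal{C}+\mathcal{L}(E)=\mathcal{L}$. If $\ex(E)>h$, then $\mathcal{C}\cap\mathcal{L}(E)\neq 0$.
\end{lemma}
\begin{proof}
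A set of excess at most $h$ is covered by $\delta-1$ nodes of each group and $h$ further nodes, so the first claim follows from Definition \ref{def MR}. The second follows from the first by counting dimensions for a subset of $E$ of excess $h$. The third is a dimension count.
\end{proof}

A \textit{database} is a matrix $X\in\F^{bm\times n}$ with rows in $\mathcal{C}$, where $b\geq 1$ is the folding parameter. For $\theta\in[m]$, the superscript $\theta$ selects the $\theta$th block of $b$ rows of a matrix or of a column vector. The block $X^\theta$ is the $\theta$th file, which has $bk$ information symbols. Node $j$ stores the column $X_j$.

\begin{definition}[\textbf{Robust PIR}] \label{def PIR}
Let $t\geq 1$ and $0\leq e\leq h$. A \textit{$(t,e)$-scheme} assigns to each $\theta\in[m]$ a random tuple of queries $Q(\theta)=(Q_1,\ldots,Q_n)$, independent of the database. Each $Q_j$ is a function $\F^{bm}\to\F^{s_j}$, and the response of node $j$ is $Q_j(X_j)$. We require:
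\begin{enumerate}
\item \textit{Privacy:} if $|T|\leq t$, then the distribution of $(Q_j)_{j\in T}$ does not depend on $\theta$.
\item \textit{Robustness:} if $\ex(U)\leq e$, then $X^\theta$ is determined by $\theta$, $U$, $Q(\theta)$ and the responses of the nodes outside $U$, for every database $X$.
\end{enumerate}
The scheme is \textit{linear} if every $Q_j$ is linear over the prime field of $\F$.
\end{definition}

All queries are thus sent in one round, and nodes do not exchange data. For $e=0$, the scheme only has to survive failures that the local groups could repair on their own.

\begin{definition}[\textbf{Rate}] \label{def rate}
The \textit{download} of a scheme is $D=\sum_j s_j$, and its \textit{rate} is $R=bk/D$. We write $R^*=\inf_m\sup R$, where the supremum is over all $b$ and all $(t,e)$-schemes for $m$ files. We define $\Rlin$ in the same way with linear schemes.
\end{definition}

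\section{Test families and the degree of erasure decoding} \label{sec tools}

\subsection{An entropy inequality} \label{subsec entropy}

The following objects certify that a large download is unavoidable.

\begin{definition}[\textbf{Test families}] \label{def test}
Let $\mathcal{Y}$, $\mathcal{Z}$ and $\mathcal{S}$ be finite index sets, the first two non-empty. A \textit{test family of width $\rho$} consists of sets $T_y\subseteq[n]$ with $|T_y|\leq t$, sets $U_z\subseteq[n]$ with $\ex(U_z)\leq e$, codewords $\mathbf{c}(y,z)\in\mathcal{C}$ and vectors $\mathbf{v}_S(y,z)\in\F^n$, for $y\in\mathcal{Y}$, $z\in\mathcal{Z}$ and $S\in\mathcal{S}$, such that:
\begin{enumerate}
\item The functions $\mathbf{c}(y,\cdot):\mathcal{Z}\to\F^n$, for $y\in\mathcal{Y}$, are linearly independent.
\item The vector $\mathbf{w}(y,z)=\mathbf{c}(y,z)-\sum_S\mathbf{v}_S(y,z)$ is supported in $T_y\cup U_z$.
\item For each $S$, there are at most $\rho$ distinct functions $\mathbf{v}_S(\cdot,z):\mathcal{Y}\to\F^n$ as $z$ varies.
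\end{enumerate}
The family is \textit{separated} if there are pairwise disjoint sets $O_S\subseteq[n]$, disjoint from every $T_y$, such that $\mathbf{v}_S(y,z)$ is always supported in $O_S$.
\end{definition}

\begin{theorem} \label{th entropy}
Given a test family of width $\rho$, every linear $(t,e)$-scheme for $m$ files satisfies
$$ R\leq k\left(\frac{|\mathcal{S}|\rho}{|\mathcal{Y}|}+\frac{|\mathcal{Z}|}{m}\right). $$
If the family is separated, then every $(t,e)$-scheme satisfies this inequality.
\end{theorem}
\begin{proof}
Let $\xi_y\in\F^{bm}$, for $y\in\mathcal{Y}$, be independent uniform column vectors, and form the matrices
$$ X(z)=\sum_y\xi_y\,\mathbf{c}(y,z),\qquad V_S(z)=\sum_y\xi_y\,\mathbf{v}_S(y,z),\qquad W(z)=\sum_y\xi_y\,\mathbf{w}(y,z). $$
Each $X(z)=W(z)+\sum_S V_S(z)$ is a database. For a fixed tuple $q=(q_1,\ldots,q_n)$ of query functions, define
$$ A=\big(q_j(V_S(z)_j)\big)_{S\in\mathcal{S},\,z\in\mathcal{Z},\,j\in[n]},\qquad B=\big(q_j(W(z)_j)\big)_{z\in\mathcal{Z},\,j\notin U_z}. $$
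Then $H(A)\leq|\mathcal{S}|\rho D$ by Item 3, and $H(B)\leq|\mathcal{Z}|D$.

Suppose that $q$ is a possible value of $Q(\theta)$, and let $j\notin U_z$. If the scheme is linear, then the response $q_j(X(z)_j)$ is a sum of entries of $A$ and $B$. If the family is separated, then $X(z)_j$ equals $V_S(z)_j$ when $j\in O_S$, and it equals $W(z)_j$ when $j$ lies in no $O_S$. So the response is itself an entry of $A$ or $B$. In both cases, robustness shows that $(A,B)$ determines $X(z)^\theta=\sum_y\xi_y^\theta\,\mathbf{c}(y,z)$ for every $z$. By Item 1, it determines every $\xi_y^\theta$.

Write $\xi_{-y}=(\xi_{y'})_{y'\neq y}$ and $I_{y,\theta}(q)=I(\xi_y^\theta;B\mid\xi_{-y})$. The chain rule and the independence of the $\xi_y$ give
\begin{equation} \label{eq entropy}
|\mathcal{Y}|\,b\leq H(A)+I\big((\xi_y^\theta)_{y};B\big)\leq|\mathcal{S}|\rho D+\sum_y I_{y,\theta}(q).
\end{equation}
By Item 2, the entries of $B$ with $j\notin T_y$ are functions of $\xi_{-y}$. Hence $I_{y,\theta}(q)$ depends on $q$ only through $(q_j)_{j\in T_y}$, and privacy gives
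$$ \mathbb{E}\,I_{y,\theta}(Q(\theta))=\mathbb{E}\,I_{y,\theta}(Q(1)). $$
The blocks $\xi_y^1,\ldots,\xi_y^m$ are independent, so for every $q$ we have
$$ \sum_{\theta=1}^m I_{y,\theta}(q)\leq I(\xi_y;B\mid\xi_{-y})\leq|\mathcal{Z}|D. $$
Taking expectations in (\ref{eq entropy}) and averaging over $\theta$ yields $|\mathcal{Y}|b\leq|\mathcal{S}|\rho D+|\mathcal{Y}||\mathcal{Z}|D/m$, which is the claim.
\end{proof}

\begin{corollary} \label{cor zero}
If $h-e<t$, then $R^*=0$.
\end{corollary}
\begin{proof}
A set of excess $h+1$ supports a non-zero codeword, and it can be written as $T\cup U$ with $\ex(U)=e$ and $|T|=h+1-e\leq t$. This is a separated test family with $|\mathcal{Y}|=|\mathcal{Z}|=1$ and $\mathcal{S}=\varnothing$.
\end{proof}

\subsection{Polynomials in the local failure pattern} \label{subsec degree}

Let $\ell=\lceil\log_2 r\rceil$. Split each group $\Gamma_i$ into one node $\tau_i$, a set $P_i$ of $\delta-2$ nodes, and $r$ remaining nodes. There are $r$ sets formed by $P_i$ and one of the remaining nodes. List all of them, with repetitions if necessary, as $E_i(\mathbf{x})$ for $\mathbf{x}\in\{0,1\}^\ell$. The node $\tau_i$ will collude, and the $\delta-1$ nodes of one set $E_i(\mathbf{x})$ will fail.

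Let $\boldsymbol\gamma_i(\mathbf{x})\in\mathcal{L}_i$ be a word with support $\{\tau_i\}\cup E_i(\mathbf{x})$. These words span $\mathcal{L}_i$, because their restrictions to the $r$ remaining nodes include non-zero multiples of all unit vectors.

A function $F$ from a Boolean cube to an $\F$-vector space has a unique expansion $F(\mathbf{x})=\sum_J F_J\,\mathbf{x}^J$, where $\mathbf{x}^J=\prod_{\omega\in J}x_\omega$. Write $|\mathbf{x}|$ for the number of ones in $\mathbf{x}$. If $J$ is maximal under inclusion with $F_J\neq 0$, then
\begin{equation} \label{eq difference}
F_J=\sum_{\mathbf{x}_J\in\{0,1\}^J}(-1)^{|J|-|\mathbf{x}_J|}F(\mathbf{x})\quad\textrm{for every choice of the variables outside }J,
\end{equation}
since the right-hand side equals $\sum_{K\supseteq J}F_K\,\mathbf{x}^{K\setminus J}$.

Fix a set $U_0$ of excess $e$ inside the last $g-\kappa=\lceil h/r\rceil$ groups, and let
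$$ \pi:\mathcal{L}\longrightarrow\mathcal{H}=\mathcal{L}/(\mathcal{C}+\mathcal{L}(U_0)) $$
be the quotient map. By Lemma \ref{lemma excess}, $\dim\mathcal{H}=h-e$, and
\begin{equation} \label{eq onto}
\pi\Big(\bigoplus_{i\in G}\mathcal{L}_i\Big)=\mathcal{H}\quad\textrm{whenever }G\subseteq[\kappa]\textrm{ and }r|G|\geq h-e.
\end{equation}
For the rest of this subsection, assume that $h-e<rt$, and set
$$ \Delta=t-\lfloor(h-e)/r\rfloor\geq 1,\qquad\Omega=[t]\times[\ell]. $$
We write a point of $\{0,1\}^\Omega$ as $\mathbf{x}=(\mathbf{x}_1,\ldots,\mathbf{x}_t)$ with $\mathbf{x}_u\in\{0,1\}^\ell$. For $1\leq d\leq\Delta$, a \textit{$d$-cover} is a family $\mathcal{S}$ of $d$-subsets of $\Omega$ such that every $\Delta$-subset of $\Omega$ contains a member of $\mathcal{S}$.

The next lemma gives a word that depends on all the variables at once, although its syndrome is a sum of terms that each ignore $d$ of them.

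\begin{lemma} \label{lemma degree}
Let $\mathcal{S}$ be a $d$-cover, and let $i_1,\ldots,i_t\in[\kappa]$ be distinct. There are functions $f:\{0,1\}^\Omega\to\mathcal{L}$ and $\eta_S:\{0,1\}^\Omega\to\mathcal{H}$, for $S\in\mathcal{S}$, such that:
\begin{enumerate}
\item Each $f(\mathbf{x})$ is a linear combination of $\boldsymbol\gamma_{i_1}(\mathbf{x}_1),\ldots,\boldsymbol\gamma_{i_t}(\mathbf{x}_t)$.
\item $\pi\circ f=\sum_S\eta_S$, and $\eta_S$ does not depend on the variables in $S$.
\item $\sum_{\mathbf{x}}(-1)^{|\mathbf{x}|}f(\mathbf{x})\neq 0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a function $F$ on $\{0,1\}^\Omega$ and $J\subseteq\Omega$, put $\langle F,J\rangle=\sum_{\mathbf{x}}(-1)^{|\mathbf{x}|}\mathbf{x}^JF(\mathbf{x})$. The functions $p_K=\prod_{\omega\notin K}(1-x_\omega)$ form a basis of the scalar functions. Summing one variable at a time shows that $\langle p_K,J\rangle$ is $(-1)^{|J|}$ if $K=J$ and $0$ otherwise. Therefore
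\begin{equation} \label{eq expansion}
F=\sum_{K\subseteq\Omega}(-1)^{|K|}\langle F,K\rangle\,p_K .
\end{equation}
Let $\mathcal{J}$ be the family of subsets of $\Omega$ that contain no member of $\mathcal{S}$. Then $\varnothing\in\mathcal{J}$, and all members of $\mathcal{J}$ have size less than $\Delta$. Since $p_K$ ignores the variables in $K$, (\ref{eq expansion}) shows that Item 2 holds as soon as $\pi\langle f,J\rangle=0$ for all $J\in\mathcal{J}$. Item 3 says that $\langle f,\varnothing\rangle\neq 0$.

Suppose that the lemma is false. Let $\mathcal{L}'=\bigoplus_u\mathcal{L}_{i_u}$. As $\dim\mathcal{L}'=rt>\dim\mathcal{H}$, some linear functional $\phi$ on $\mathcal{L}'$ does not factor through $\pi$. On the vector space of functions satisfying Item 1, the functional $f\mapsto\phi\langle f,\varnothing\rangle$ vanishes on the kernel of $f\mapsto(\pi\langle f,J\rangle)_{J\in\mathcal{J}}$. So there are linear functionals $\lambda_J$ on $\mathcal{H}$ such that
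$$ \phi\langle f,\varnothing\rangle=\sum_{J\in\mathcal{J}}\lambda_J\pi\langle f,J\rangle $$
on that space. Applying this to functions supported at a single point $\mathbf{x}$, we find that the functional
$$ \psi(\mathbf{x})=\phi-\sum_{J\in\mathcal{J}}\mathbf{x}^J\lambda_J\pi $$
on $\mathcal{L}'$ annihilates $\boldsymbol\gamma_{i_u}(\mathbf{x}_u)$ for all $\mathbf{x}$ and $u$.

Write $\psi=\sum_J\psi_J\mathbf{x}^J$. By the choice of $\phi$, we have $\psi_\varnothing\neq 0$, so we may take $J\in\mathcal{J}$ maximal with $\psi_J\neq 0$. Consider any $u$ such that $J$ contains no variable of $\mathbf{x}_u$. In (\ref{eq difference}) we may give $\mathbf{x}_u$ any value. Hence $\psi_J$ annihilates all the words $\boldsymbol\gamma_{i_u}(\mathbf{x}_u)$, and so all of $\mathcal{L}_{i_u}$.

If $J=\varnothing$, this applies to every $u$, so $\psi_J=0$. Otherwise $\psi_J=-\lambda_J\pi$, and it applies to at least $t-\Delta+1>(h-e)/r$ values of $u$. Then $\lambda_J=0$ by (\ref{eq onto}). Both cases contradict $\psi_J\neq 0$.
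\end{proof}

\section{Bounds and schemes for MR-LRC databases} \label{sec main}

We give two converses. The first concerns the case $h-e=t$ and is the simpler one. The second covers the range $h-e<rt$. We then turn to schemes.

\subsection{First bound: No spare parities} \label{subsec first}

\begin{theorem} \label{th first}
If $h-e=t\leq\kappa$ and $d=\lceil(t+1)/2\rceil$, then
$$ R^*\leq k\binom{t}{d}\Big/\binom{\kappa}{d}\leq k\,(t/\kappa)^{(t+1)/2}. $$
\end{theorem}
\begin{proof}
\textbf{Step 1, Codewords.} Since $e+1\leq h$, we may choose $U_0$ and a node $o$ in the last $g-\kappa$ groups with $\ex(U_0)=e$ and $\ex(U_0\cup\{o\})=e+1$. For $i\in[\kappa]$, let $E_i^0$ and $E_i^1$ be two different sets among the $E_i(\mathbf{x})$. For a $t$-subset $y\subseteq[\kappa]$ and $z\in\{0,1\}^\kappa$, put
$$ T_y=\{\tau_i: i\in y\},\qquad U_z=U_0\cup\bigcup_{i\in[\kappa]}E_i^{z_i}. $$
The set $T_y\cup U_z$ has excess $h$, and adding $o$ raises the excess to $h+1$. By Lemma \ref{lemma excess}, there is a unique codeword $\mathbf{c}(y,z)$ supported in $T_y\cup U_z\cup\{o\}$ with entry $1$ at $o$. For $i\in[\kappa]\setminus y$, it has weight less than $\delta$ on $\Gamma_i$, so it vanishes there. By uniqueness, it depends only on $(z_i)_{i\in y}$. Thus $\mathbf{c}(y,z)=\sum_{J\subseteq y}\mathbf{c}_{y,J}\,z^J$ with $\mathbf{c}_{y,J}\in\mathcal{C}$.

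\textbf{Step 2, Degree.} Fix $y$, take $J$ maximal with $\mathbf{c}_{y,J}\neq 0$, and let $i\in y\setminus J$. Apply (\ref{eq difference}) once with $z_i=0$ and once with $z_i=1$. The support of $\mathbf{c}_{y,J}$ in $\Gamma_i$ then lies in $\{\tau_i\}\cup(E_i^0\cap E_i^1)$. This set has $\delta-1$ nodes, so $\mathbf{c}_{y,J}$ vanishes on $\Gamma_i$.

If $J=\varnothing$, the support of $\mathbf{c}_{y,J}$ has excess at most $e+1\leq h$, which is impossible. Hence $J\neq\varnothing$, and $\mathbf{c}_{y,J}$ vanishes at $o$, because the entry of $\mathbf{c}(y,z)$ at $o$ is constant. Each group with index in $J$ contributes at most $2$ to the excess of the support. Lemma \ref{lemma excess} gives $e+2|J|>h$, that is, $|J|\geq d$.

\textbf{Step 3, Rank.} Consider the matrix with rows $y$, columns $(J,j)$ for $|J|\geq d$ and $j\in[n]$, and entries $(\mathbf{c}_{y,J})_j$. By Step 2 it has no zero row, so the supports of the columns in any column basis cover all rows. The column $(J,j)$ is non-zero only in rows $y\supseteq J$, and there are at most $\binom{\kappa-d}{t-d}$ of these. The rank is therefore at least
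$$ \binom{\kappa}{t}\Big/\binom{\kappa-d}{t-d}=\binom{\kappa}{d}\Big/\binom{t}{d}\geq(\kappa/t)^d. $$
Let $\mathcal{Y}$ index a maximal set of independent rows. Then the functions $\mathbf{c}(y,\cdot)$, for $y\in\mathcal{Y}$, are independent. Take $|\mathcal{S}|=1$, and let $\mathbf{v}_S(y,z)$ be the unit vector at $o$. This is a separated test family of width $1$, and Theorem \ref{th entropy} applies.
\end{proof}

\subsection{Second bound: Spare parities} \label{subsec second}

When $h-e>t$, no non-zero codeword is supported on the colluding nodes, the failed nodes and one more node. We use Lemma \ref{lemma degree} in place of such codewords. For non-linear schemes, each term $\eta_S$ is also given its own local groups, so that no node sees a sum of two terms.

\begin{theorem} \label{th second}
Let $h-e<rt$, let $\mathcal{S}$ be a $d$-cover, let $w\geq 1$ be an integer, and put
$$ M=k\,|\mathcal{S}|\,(1+1/w)^{t\ell}\,w^{-d}. $$
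If $t(w^\ell+1)\leq\kappa$, then $\Rlin\leq M$. If $t(w^\ell+|\mathcal{S}|)\leq\kappa$, then $R^*\leq M$.
\end{theorem}
\begin{proof}
\textbf{Step 1, Colluding and failed nodes.} Among the first $\kappa$ groups, call $tw^\ell$ groups \textit{active}, and index them by the pairs $(u,\mathbf{p})\in[t]\times[w]^\ell$. For each $S\in\mathcal{S}$, let $O_S$ be a union of $t$ non-active groups among the first $\kappa$. Under the first hypothesis, use the same groups for every $S$. Under the second, choose the sets $O_S$ pairwise disjoint. By (\ref{eq onto}), there are linear maps $\iota_S:\mathcal{H}\to\mathcal{L}(O_S)$ such that $\pi\iota_S$ is the identity.

Let $\mathcal{Y}=[w]^\Omega$ and $\mathcal{Z}=\{0,1,\ldots,w\}^\Omega$, and write $y=(y_1,\ldots,y_t)$ and $z=(z_1,\ldots,z_t)$ in blocks of length $\ell$. For two vectors of equal length, let $\chi(\cdot,\cdot)$ be the binary vector with ones where they agree. Define
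$$ T_y=\{\tau_{(u,y_u)}:u\in[t]\},\qquad U_z=U_0\cup\bigcup_{(u,\mathbf{p})}E_{(u,\mathbf{p})}\big(\chi(\mathbf{p},z_u)\big). $$
Then $|T_y|=t$ and $\ex(U_z)=e$.

\textbf{Step 2, Codewords.} For each $y$, apply Lemma \ref{lemma degree} to the groups $(1,y_1),\ldots,(t,y_t)$, obtaining $f^y$ and $\eta_S^y$. Put
$$ \mathbf{v}_S(y,z)=-\iota_S\,\eta_S^y(\chi(y,z)). $$
The vector $f^y(\chi(y,z))+\sum_S\mathbf{v}_S(y,z)$ lies in $\ker\pi=\mathcal{C}+\mathcal{L}(U_0)$. Let $\mathbf{c}(y,z)\in\mathcal{C}$ differ from it by a word of $\mathcal{L}(U_0)$.

The word $f^y(\chi(y,z))$ is supported in $T_y\cup U_z$, so Item 2 of Definition \ref{def test} holds. The function $\mathbf{v}_S(\cdot,z)$ does not depend on the $d$ coordinates of $z$ in $S$. Hence Item 3 holds with $\rho=(w+1)^{t\ell-d}$.

\textbf{Step 3, Independence.} On the active groups, $\mathbf{c}(y,z)$ equals $f^y(\chi(y,z))$. Fix $y'\in\mathcal{Y}$. For $\mathbf{x}\in\{0,1\}^\Omega$, let $z(\mathbf{x})\in\mathcal{Z}$ have coordinates $x_\omega y'_\omega$, and consider
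$$ \sum_{\mathbf{x}}(-1)^{|\mathbf{x}|}f^y\big(\chi(y,z(\mathbf{x}))\big). $$
If $y_\omega\neq y'_\omega$ for some $\omega$, then $\chi(y,z(\mathbf{x}))$ does not depend on $x_\omega$, and the sum is zero. If $y=y'$, then $\chi(y,z(\mathbf{x}))=\mathbf{x}$, and the sum is non-zero by Lemma \ref{lemma degree}. So the functions $\mathbf{c}(y,\cdot)$ are linearly independent.

We have built a test family with $\rho/|\mathcal{Y}|\leq(1+1/w)^{t\ell}w^{-d}$. It is separated under the second hypothesis. Theorem \ref{th entropy} completes the proof.
\end{proof}

\subsection{Schemes for arbitrary MR-LRCs} \label{subsec schemes}

Low-dimensional families of erasure decoders give schemes. The construction below is a variant of the dual-code queries of \cite{tajeddine-mds}, with scalars replaced by functions of the failure pattern.

Let $\mathcal{C}$ be any linear code, let $\mathcal{U}$ be a family of subsets of $[n]$, and let $\phi$ be a linear functional on $\mathcal{C}$. A \textit{$T$-decoder} for $\phi$ is a tuple $\psi=(\psi_1,\ldots,\psi_n)$ of functions $\mathcal{U}\to\F$ such that, for all $U\in\mathcal{U}$ and $\mathbf{c}\in\mathcal{C}$,
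$$ \sum_j\psi_j(U)\,c_j=\phi(\mathbf{c}),\qquad\textrm{and}\qquad\psi_j(U)=0\textrm{ for }j\in T\cup U. $$

\begin{lemma} \label{lemma scheme}
Let $t\leq n$. Suppose that for each $\phi$ there are spaces $\mathcal{P}_1,\ldots,\mathcal{P}_n$ of functions on $\mathcal{U}$, each of dimension at most $s$, such that $\prod_j\mathcal{P}_j$ contains a $T$-decoder for every $t$-set $T$. Then, for every $m$, there is a linear scheme of rate at least $1/(sn)$ that is private against $t$ nodes and tolerates every $U\in\mathcal{U}$.
\end{lemma}
\begin{proof}
Take $b=1$. It is enough to retrieve $\phi(X^\theta)$ with download $sn$, and to do so for $k$ independent functionals $\phi$ in parallel, with independent randomness.

Let $\mathcal{K}_0$ and $\mathcal{K}_\phi$ be the sets of $\varnothing$-decoders in $\prod_j\mathcal{P}_j$ for the zero functional and for $\phi$. The first is a vector space, and the second is a coset of it. Independently for each $\mu\in[m]$, choose $\psi^\mu$ uniformly from $\mathcal{K}_\phi$ if $\mu=\theta$, and from $\mathcal{K}_0$ otherwise. Node $j$ receives $(\psi_j^\mu)_\mu$ and returns $\sum_\mu X_j^\mu\psi_j^\mu\in\mathcal{P}_j$. The user evaluates the received functions at $U$ and adds the results, obtaining $\phi(X^\theta)$.

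For every $t$-set $T$, the coset $\mathcal{K}_\phi$ is the translate of $\mathcal{K}_0$ by a $T$-decoder, whose components in $T$ are zero. Hence the queries to $T$ have the same distribution for every $\theta$.
\end{proof}

\begin{corollary} \label{cor schemes}
Let $\mathcal{C}$ be an MR-LRC. If $h-e\geq t$, then $\Rlin\geq 1/(n\binom{n}{t})$. If $e=0$ and $h\geq rt$, then $\Rlin\geq 1/(rn)$.
\end{corollary}
\begin{proof}
Let $\mathcal{U}=\{U:\ex(U)\leq e\}$. In the first case, every set $T\cup U$ has excess at most $h$, so a $T$-decoder exists for each $t$-set $T$. Choose one for each $T$, and let $\mathcal{P}_j$ be the span of their $j$th components.

In the second case, for $U\in\mathcal{U}$, the first $r$ nodes of $\Gamma_i\setminus U$ form an information set of $\mathcal{L}_i$. For $j$ among them, let $\mathbf{g}_j(U)\in\mathcal{L}_i$ be the corresponding systematic basis vector, and put $\mathbf{g}_j(U)=0$ for the other $j\in\Gamma_i$. Then $\mathbf{c}=\sum_jc_j\mathbf{g}_j(U)$ for all $\mathbf{c}\in\mathcal{L}$. By Lemma \ref{lemma excess}, $\phi$ extends to a functional $\phi_T$ on $\mathcal{L}$ that vanishes on $\mathcal{L}_i$ whenever $\Gamma_i$ meets $T$. Then $\psi_j(U)=\phi_T(\mathbf{g}_j(U))$ is a $T$-decoder. For $j\in\Gamma_i$, the function $\psi_j$ depends linearly on the restriction of $\phi_T$ to $\mathcal{L}_i$, so it lies in a fixed space of dimension at most $r$.
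\end{proof}

\subsection{A scheme for LRS-based MR-LRCs} \label{subsec LRS}

We recall the codes of \cite[Const.~1]{universal-lrc}, which are the ones used in \cite{source}. Let $q>\max\{r+\delta-3,g\}$ be a prime power, let $\zeta$ be a primitive element of $\F=\F_{q^r}$, and put $a_i=\zeta^{i-1}$. Let $(\beta_1,\ldots,\beta_{r+\delta-1})$ be the product of an ordered basis of $\F$ over $\F_q$ with a generator matrix of an $(r+\delta-1,r)$ MDS code over $\F_q$. For a skew polynomial $F=\sum_uF_ux^u$ over $\F$, let ${\rm ev}(F)\in\F^n$ have the entry
$$ \sum_uF_u\,\beta_j^{q^u}a_i^{(q^u-1)/(q-1)} $$
at the $j$th node of $\Gamma_i$. By \cite[Th.~2]{universal-lrc}, $\{{\rm ev}(F):\deg F<k\}$ is an MR-LRC of dimension $k$ for every $1\leq k\leq N$.

The norms $\alpha_i=a_i^{(q^r-1)/(q-1)}$ are distinct because $g<q$. Replacing $F$ by $x^rF=\sum_uF_ux^{u+r}$ multiplies the entries on $\Gamma_i$ by $\alpha_i$. This lets us apply the successive cancellation of \cite{tajeddine-robust} in the variable $x^r$.

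\begin{theorem} \label{th LRS}
For these codes, if $h-e\geq rt$ and $\nu=\lfloor(h-e)/r\rfloor-t+1$, then
$$ \Rlin\geq\frac{k}{n\lceil k/(r\nu)\rceil}\geq\frac{\min\{k,\,h-e-rt+1\}}{2n}. $$
\end{theorem}
\begin{proof}
Take $b=1$, and let the files be $X^\mu={\rm ev}(F^{(\mu)})$. For $u=1,\ldots,\lceil k/(r\nu)\rceil$ and $\mu\in[m]$, choose independent uniform polynomials $p_{\mu,u}\in\F[Y]$ of degree less than $t$, and add $Y^{t-1+u\nu}$ to $p_{\theta,u}$. A node $j\in\Gamma_i$ receives the values $p_{\mu,u}(\alpha_i)$ and returns $\sum_\mu p_{\mu,u}(\alpha_i)X_j^\mu$ for each $u$. The values sent to any $t$ groups are jointly uniform, which gives privacy.

The $u$th responses form the word ${\rm ev}(G_u+x^{r(t-1+u\nu)}F^{(\theta)})$, where $\deg G_u<k+r(t-1)$. Suppose that the coefficients of $F^{(\theta)}$ of degree at least $k-(u-1)r\nu$ are known, as they are for $u=1$. After subtracting their contribution, we have the evaluation of a skew polynomial of degree less than $k+r(t-1+\nu)\leq N-e$. The code of dimension $N-e$ is an MR-LRC, so this polynomial can be recovered despite erasures of excess $e$. Its terms of degree at least $k+r(t-1)$ give the remaining coefficients of $F^{(\theta)}$ of degree at least $k-ur\nu$. By induction, the user recovers $F^{(\theta)}$. The last inequality follows from $r\nu\geq h-e-rt+1$.
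\end{proof}

\subsection{Summary of parameters and rates} \label{subsec summary}

The following is our main result.

\begin{theorem} \label{th summary}
For $r\geq 2$ and $0<\varepsilon<1$, there is a constant $c=c(r,\varepsilon)>0$ with the following property. Let $\mathcal{C}$ be any linear MR-LRC, over any finite field, with locality $r$, local distance $\delta\geq 2$, length $n$, dimension $k\geq r$ and $h$ global parities. Let $\kappa=\lfloor k/r\rfloor$, $t\geq 1$ and $0\leq e\leq h$. Then the optimal rates of $(t,e)$-schemes for an unbounded number of files satisfy:
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|l|l|l}
\hline
 & Parities & Further restrictions & Rate \\
\hline\hline
1 & $h-e<t$ & None & $R^*=0$ \\
2 & $h-e\geq t$ & None & $\Rlin\geq 1/(n\binom{n}{t})$ \\
\hline
3 & $h-e=t$ & $t\leq\kappa$ & $R^*\leq k\,(t/\kappa)^{(t+1)/2}$ \\
4 & $h-e\leq(1-\varepsilon)rt$ & $t\leq c\kappa$ & $\Rlin\leq k\,(t/\kappa)^{ct}$ \\
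5 & $h-e\leq(1-\varepsilon)rt$ & $t\leq c\kappa^c$ & $R^*\leq k\,\kappa^{-c\min\{t,\log_2\kappa\}}$ \\
\hline
6 & $h-e\geq rt$ & $e=0$ & $\Rlin\geq 1/(rn)$ \\
7 & $h-e\geq rt$ & $\mathcal{C}$ is LRS-based & $\Rlin\geq\min\{k,h-e-rt+1\}/(2n)$ \\
\hline
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
Rows 1, 2, 3, 6 and 7 are Corollaries \ref{cor zero} and \ref{cor schemes} and Theorems \ref{th first} and \ref{th LRS}. In Rows 4 and 5 we have $\varepsilon t\leq\Delta\leq t$, and $2t\leq\kappa$ if $c\leq 1/2$. We apply Theorem \ref{th second} with
$$ w=\lfloor(\kappa/2t)^{1/\ell}\rfloor\geq\tfrac14(\kappa/t)^{1/\ell},\qquad\textrm{so that}\qquad tw^\ell\leq\kappa/2 . $$

For Row 4, let $d=\Delta$, and let $\mathcal{S}$ consist of all $\Delta$-subsets of $\Omega$. Then $t(w^\ell+1)\leq\kappa$ and
$$ \Rlin\leq k\,4^{t\ell}w^{-\varepsilon t}\leq k\left(4^{\ell+1}(t/\kappa)^{\varepsilon/\ell}\right)^t\leq k\,(t/\kappa)^{\varepsilon t/(2\ell)}, $$
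provided that $t/\kappa$ is small enough in terms of $r$ and $\varepsilon$.

For Row 5, taking $c$ small ensures that $t\leq\kappa^{1/(5\ell)}$ and that $\kappa$ is as large as we wish in terms of $r$ and $\varepsilon$. Put
$$ d=\min\left\{\Delta,\left\lfloor\frac{\varepsilon\log_2\kappa}{6\ell}\right\rfloor\right\}\geq\max\left\{1,\frac{\varepsilon}{12\ell}\min\{t,\log_2\kappa\}\right\}. $$
Partition $\Omega$ into $\lfloor\Delta/d\rfloor$ blocks whose sizes differ by at most one. Each block has at most $2dt\ell/\Delta+1\leq 3d\ell/\varepsilon$ elements. Every $\Delta$-subset of $\Omega$ has at least $d$ elements in some block, so the $d$-subsets of the blocks form a $d$-cover $\mathcal{S}$, and
$$ |\mathcal{S}|\leq t\,2^{3d\ell/\varepsilon}\leq t\sqrt{\kappa}. $$
Hence $t|\mathcal{S}|\leq\kappa^{9/10}\leq\kappa/2$, and the second hypothesis of Theorem \ref{th second} holds. Moreover $w\geq\frac14\kappa^{4/(5\ell)}\geq t\ell$, so $(1+1/w)^{t\ell}\leq 3$. Using $d\geq 1$, we conclude that
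$$ R^*\leq 3kt\,2^{3d\ell/\varepsilon}w^{-d}\leq k\left(12\cdot 2^{3\ell/\varepsilon}\kappa^{-3/(5\ell)}\right)^d\leq k\,\kappa^{-d/(2\ell)}. $$
Both rows follow for a sufficiently small $c$.
\end{proof}

For fixed $r$ and $\delta$ and for $k=\Omega(n)$, we have $\kappa=\Theta(n)$, so Rows 3, 4 and 5 give (\ref{eq intro lin}) and (\ref{eq intro all}). In particular, let $e=0$ and $t\to\infty$. An inverse polynomial rate is achievable if $h\geq rt$. It is not achievable if $h\leq(1-\varepsilon)rt$, by linear schemes in the range of Row 4, or by any scheme in the range of Row 5.

\subsection{Worked example} \label{subsec example}

We illustrate Theorem \ref{th first} with $r=\delta=2$, $h=t=1$ and $e=0$. Over $\F_3$, let the $i$th group store $(c_{i,0},c_{i,1},c_{i,2})$, subject to
$$ c_{i,0}+c_{i,1}+c_{i,2}=0\quad\textrm{for all }i,\qquad\sum_{i=1}^g(c_{i,1}+2c_{i,2})=0 . $$
This is an MR-LRC with $\kappa=g-1$. In the last group, let node $0$ fail and let $o$ be node $1$. In each other group $i$, let $\tau_i$ be node $0$, and let node $1+z_i$ fail. The codeword $\mathbf{c}(\{i\},z)$ equals $(-1,1,0)$ on the last group. On $\Gamma_i$ it equals $(1,-1,0)$ if $z_i=0$, and $(-1,0,1)$ if $z_i=1$. It is zero elsewhere.

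In every database $X(z)$, node $o$ stores the same column $\xi_1+\cdots+\xi_{g-1}$. The only other live node that sees $\xi_i$ is $\tau_i$. By privacy, for large $m$ and on average over $\theta$, the responses of $\tau_i$ carry almost no information about $\xi_i^\theta$. The single response of $o$ must therefore account for all $g-1$ blocks $\xi_i^\theta$.

The effect grows quickly with $t$. Take an LRS-based code with $r=\delta=2$, $g=100$ and $h=10$, so that $n=300$ and $k=190$, and let $e=0$. For $t=5$, Theorem \ref{th LRS} gives rate $1/150$. For $t=10$, Theorem \ref{th first} gives $R^*\leq 190\binom{10}{6}/\binom{95}{6}<1/21000$.

\section{Further considerations} \label{sec further}

\subsection{LRCs that are not maximally recoverable} \label{subsec non MR}

An MR-LRC corrects every erasure pattern that any LRC with its parameters corrects. One might therefore expect the converses to hold for all LRCs, but they do not. The codes below are integrated interleaved codes \cite{hassner}, and what we use is that their usual decoder has bounded degree in the failure pattern.

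\begin{theorem} \label{th non MR}
Let $r,\delta\geq 2$, $1\leq t<g$, $|\F|\geq\max\{g,r+\delta-1\}$ and $h=\sum_{u=1}^r\lfloor t/u\rfloor$. There is a linear LRC of dimension $N-h$ that admits, for every $m$, a linear $(t,0)$-scheme of rate at least $n^{-1}(2^{r+\delta-1}g)^{-r-1}$.
\end{theorem}
\begin{proof}
Let group $i$ store the values, at $r+\delta-1$ distinct points, of a polynomial $\sum_{u=1}^rf_{i,u}Y^{r-u}$. Choose distinct $\alpha_1,\ldots,\alpha_g\in\F$, and impose the $h$ independent conditions
\begin{equation} \label{eq II}
\sum_{i=1}^g\alpha_i^vf_{i,u}=0,\qquad u\in[r],\quad 0\leq v<\lfloor t/u\rfloor .
\end{equation}
Fix a $t$-set $T$, put $t_i=\min\{|T\cap\Gamma_i|,r\}$, and let $\ex(U)=0$. At least $r-t_i$ nodes of $\Gamma_i$ lie outside $T\cup U$. Together with $f_{i,1},\ldots,f_{i,t_i}$, they determine the $i$th polynomial, through a linear map that depends on $U$ only via $U\cap\Gamma_i$.

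We decode in stages $u=0,1,\ldots,r$. Stage $0$ recovers the groups with $t_i=0$. At the start of stage $u\geq 1$, only the groups with $t_i\geq u$ remain, and there are at most $\lfloor t/u\rfloor$ of them. The Vandermonde system (\ref{eq II}) gives their coefficients $f_{i,u}$, through a linear map that does not depend on $U$. We then recover the groups with $t_i=u$.

For every functional, this yields a $T$-decoder whose components are sums of products of at most $r+1$ factors, each a function of one set $U\cap\Gamma_i$. Such functions lie in a fixed space of dimension at most $(2^{r+\delta-1}g)^{r+1}$. Lemma \ref{lemma scheme} completes the proof.
\end{proof}

Here $t\leq h\leq\frac34rt$, so Theorem \ref{th summary} applies with $\varepsilon=1/4$ to every MR-LRC with the same parameters. Fix $r$ and $\delta$, and let $c'>0$ be a small constant. The code above admits rate $\Omega(n^{-r-2})$. In contrast, every such MR-LRC has $\Rlin=2^{-\Omega(n)}$ when $t=\lfloor c'g\rfloor$, and $R^*=n^{-\Omega(\log n)}$ when $t=\lfloor g^{c'}\rfloor$.

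\subsection{Known failures and a bounded number of files}

The converses rely on the user not knowing the failed nodes. If $U$ is known in advance and $h-e\geq t$, then Lemma \ref{lemma scheme} with $\mathcal{U}=\{U\}$ gives rate $1/n$.

For a given $m$, each converse holds with the additional term $k|\mathcal{Z}|/m$ from Theorem \ref{th entropy}, so it takes effect only for large $m$. In Theorem \ref{th first} this term can be reduced. Any $s$ independent functions $\mathbf{c}(y,\cdot)$ remain independent on a suitable set of at most $s$ points $z$. Thus, for $h-e=t\leq\kappa$, every scheme satisfies $R\leq k(1/s+s/m)$ for all integers $1\leq s\leq(\kappa/t)^{(t+1)/2}$.

\subsection{Open cases}

For non-linear schemes with spare parities, Row 5 gives only a quasi-polynomial bound, and only when $t$ is at most a small power of $\kappa$. The obstacle is that each member of the cover needs its own local groups. We do not know whether the exponential bound of Row 4 holds for such schemes. We have also not determined the constants in the exponents, the behaviour with spare parities for $t>c\kappa$, or the smallest $h$ for which some LRC admits an inverse polynomial rate.

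\end{document}
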